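# ACTIVATION-FREE MANIFOLDNETS APPROXIMATE ALL LENGTH INVARIANTS UNLESS THE DOMAIN CONTAINS A TOTALLY GEODESIC FLAT SURFACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ManifoldNet classifies tuples of manifold-valued data using layers of weighted Fréchet means, one layer of distances to the mean channel, and a linear map. It has no activation function. Curvature is known to stop its layers from fusing, but this says little about which functions it can compute. We determine the uniform closure of its logits on every compact set of inputs from a convex Riemannian domain with unique means, for unrestricted width and without weight sharing. Apart from its bias, every logit is a *length invariant*: it is multiplied by $c$ when the convex hull of the inputs is replaced by a copy scaled by $c$. We prove that all continuous length invariants can be approximated, on all compact input sets, if and only if the domain contains no flat totally geodesic surface. When such surfaces exist, universality still holds on inputs whose hulls have a Euclidean factor of dimension at most one. On hyperbolic space or an open hemisphere, this gives every continuous function of the pairwise distances on compact sets of non-collinear tuples. For affine-invariant SPD matrices, it gives every continuous isometry invariant on compact sets of generic tuples of at least three matrices. We also show that depth saturates. For an analytic metric in dimension $d$, networks with $2d+1$ mean layers approximate the logits of all deeper networks, and on hyperbolic space or an open hemisphere two layers suffice. The results are qualitative and bound neither the width nor the readout weights.

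## 1 INTRODUCTION

ManifoldNet replaces the weighted sums of a neural network by weighted Fréchet means (Chakraborty et al., 2022). Its authors argued that the mean is already nonlinear enough to make ReLU units unnecessary. They supported this with a contraction property and with a conjecture that stacked mean layers do not collapse. Anonymous (2026) proved the conjecture: a depth-two block equals one fixed mean on a neighborhood only when that neighborhood is flat.

Non-collapse is much weaker than what an activation function provides. There are also reasons to doubt that means provide more. Their weights are nonnegative, their outputs stay in the closed convex hull of the inputs, and they are affine along each geodesic. We therefore study the claim behind the conjecture:

> *Which functions can ManifoldNet approximate with no activation function, and how many layers does it need?*

We keep the published classifier. Its mean layers use fixed convex weights and have no constant inputs. If $Z_1,\dots,Z_n$ are its last channels and $\bar Z$ is their unweighted Fréchet mean, a logit is

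$$b+\sum_{j=1}^n c_j\operatorname{dist}\big(\bar Z(x),Z_j(x)\big),\qquad b,c_j\in\mathbb R. \tag{1}$$

Throughout, the inputs range over a compact set in a convex domain with unique means, widths are unrestricted, and weights are not shared. The paper makes four contributions.

- **The exact closure.** We characterize the uniform limits of (1) on every such domain. Dependence on the curved shape of the input hull is arbitrary. Dependence on its scale and its Euclidean factor is that of a single Euclidean layer (Theorem 3.1).
- **A classification of universality.** The classifier approximates all continuous length invariants, on all compact input sets, exactly when the domain contains no flat totally geodesic surface (Theorem 3.2).
- **Universality in the standard geometries.** On hyperbolic space and open hemispheres, isometry invariance is the only constraint away from collinear inputs. The same holds for generic tuples of at least three SPD matrices, although that space does contain flat surfaces (Corollaries 3.3 and 3.4).
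- **Compression to bounded depth.** For analytic metrics, $2d+1$ layers give the same closure as arbitrary depth. On hyperbolic space and open hemispheres, two layers do (Theorem 4.1).

On the last two spaces, depth two is therefore both the first depth at which fusion fails and a depth at which the classifier is universal.

**Related work.** The closest result is the cubic fusion obstruction of Anonymous (2026), which suggested that the curvature tensor is available to a network as an operation. That paper does not address approximation of a prescribed target. Bouza et al. (2020) observed that convex weights may limit ManifoldNet, and introduced signed tangent combinations and a tangent ReLU. Existing universality theorems on manifolds place a Euclidean network, with its activation, between geometric feature and readout maps (Kratsios & Bilokopytov, 2020; Kratsios & Papon, 2022). Those for invariant networks also use activations (Yarotsky, 2022; Pacini et al., 2025). We know of no published universality theorem for (1).

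Several ingredients are borrowed. The structure of convex sets is due to Cheeger & Gromoll (1972). Recovering parallel transport from geodesics goes back to Berestovskij & Nikolaev (1993) and Petrunin (1998). Lytchak & Petrunin (2022) used it to prove curvature invariance for tangent cones of convex sets, and Lemma B.1 adapts their idea to spaces of functions. We use duality as in Cybenko (1989) and differentiation in the parameters as in Leshno et al. (1993). The fiberwise form of Theorem 3.1 resembles the theorem of Bishop (1961), and the flat obstruction is an equation of the type studied by John (1938).

Table 1: Approximation by (1) on compact input sets. The depths are sufficient, and are not claimed to be minimal.

| Domain | Inputs | Approximable targets | Depth |
|---|---|---|---|
| Analytic, no flat totally geodesic surface | Arbitrary | Continuous length invariants | $2d+1$ |
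| Hyperbolic space or open hemisphere | Non-collinear | Continuous functions of pairwise distances | $2$ |
| Affine-invariant $\mathrm{SPD}(n)$, $n\ge2$ | Full-dimensional hull | Continuous isometry invariants | $n(n+1)+1$ |

## 2 MANIFOLDNET AND THE APPROXIMATION OBJECTIVE

### 2.1 Mean layers

Let $\mathcal M$ be a smooth Riemannian manifold of dimension $d$. Write $x\#_ty=\operatorname{Exp}_x(t\operatorname{Log}_xy)$, and let $\tau_{x\to y}$ be parallel transport along this geodesic. A set is *convex* if it is closed under $\#_t$ for $t\in[0,1]$.

**Definition 2.1** (Mean domain). An open set $U\subset\mathcal M$ is a *mean domain* if the following hold.

1. Any $x,y\in U$ are joined by a unique geodesic in $U$. It is minimizing, and $\operatorname{Log}_xy$ is smooth in $(x,y)$.
2. Every compact subset of $U$ lies in a compact convex subset of $U$.
3. For all $y_1,\dots,y_n\in U$ and convex weights $w$, the Karcher equation
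$$\sum_iw_i\operatorname{Log}_zy_i=0\tag{2}$$
has a unique solution $z=\mathcal B_w(y_1,\dots,y_n)$ in $U$.

Hadamard manifolds, open hemispheres, and small balls in any manifold are mean domains, and $\mathcal B_w$ is the weighted Fréchet mean (Karcher, 1977; Kendall, 1990; Afsari, 2011).

A *network* $F:U^m\to U$ is built from the inputs $x_1,\dots,x_m$ by finitely many means with fixed weights. It is *binary* if every mean has two arguments. Its depth is the length of its longest chain of means. Its *path-product weights* $\omega^F$ are the coefficients of the convex combination that it computes in Euclidean space.

A ManifoldNet of depth $L$ has $L$ layers, each channel being a mean of the preceding layer, followed by (1). We allow zero weights, so channels can be copied. By continuity, strictly positive weights give the same closures.

Fix $m\ge2$ and a compact set $K\subset U^m$. Let $\mathcal H_L(K)$ be the closure in $C(K)$ of the depth-$L$ logits with $b=0$. Let $\mathcal H(K)$ be the closure over all depths. Theorem 3.1 shows that $\mathcal H(K)$ is a linear space, so allowing a bias gives $\mathbb R+\mathcal H(K)$.

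### 2.2 What can a logit depend on?

The convex hull $C(x)$ of $x\in U^m$ is the set of values $F(x)$ of binary networks. Every network takes its value in the closure $\bar C(x)$.

Say that $x'$ is *$c$-similar* to $x$, where $c>0$, if some bijection $\bar C(x)\to\bar C(x')$ multiplies distances by $c$ and sends each $x_i$ to $x_i'$. By Lemma A.2, this is equivalent to

$$\operatorname{dist}(F(x'),G(x'))=c\operatorname{dist}(F(x),G(x))\quad\text{for all networks }F,G.\tag{3}$$

**Definition 2.2** (Length invariant). The space $\mathcal I(K)$ consists of all $f\in C(K)$ such that $f(x')=cf(x)$ whenever $x,x'\in K$ and $x'$ is $c$-similar to $x$.

Equation (3) gives $\mathcal H(K)\subset\mathcal I(K)$, so equality is the strongest possible universality statement. Curvature often forces $c=1$. In that case the scaling condition disappears and only invariance remains.

### 2.3 Euclidean and curved parts of a hull

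The relative interior $N(x)$ of $C(x)$ is a totally geodesic submanifold (Lemma A.1). Let $e(x)$ be the dimension of its space of parallel vector fields, that is, the dimension of its local Euclidean factor. An orthonormal basis of these fields integrates to Euclidean coordinates $\pi_x:\bar C(x)\to\mathbb R^{e(x)}$.

In these coordinates every network fuses: $\pi_x(F(x))=\sum_i\omega_i^F\pi_x(x_i)$ (Lemma A.3). For $a\in\mathbb R^m$ with $\sum_ia_i=0$, define

$$\ell_a(x)=\Big|\sum_ia_i\pi_x(x_i)\Big|,\qquad \delta_{F,G}(x)=\Big(\operatorname{dist}(F(x),G(x))^2-\ell_{\omega^F-\omega^G}(x)^2\Big)^{1/2}.\tag{4}$$

Thus $\delta_{F,G}$ measures distance in the curved factor.

Two inputs have the *same curved shape*, with ratio $c>0$, if $\delta_{F,G}(x')=c\,\delta_{F,G}(x)$ for all $F,G$. We call the resulting equivalence classes in $K$ *curved classes*. The inputs for which every $\delta_{F,G}$ vanishes form the flat class, and there we put $r=0$. On any other class, let the scale $r$ be one of the nonzero functions $\delta_{F,G}$. It is unique up to a positive constant. On each class,

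$$\operatorname{dist}(F,G)=(\ell_a^2+sr^2)^{1/2},\qquad a=\omega^F-\omega^G,\tag{5}$$

where $s\ge0$ depends only on $F$, $G$, and the class.

## 3 CURVATURE REMOVES ALL OTHER CONSTRAINTS

Equation (5) restricts a logit within each curved class. Our first theorem says that continuity is the only further restriction.

**Theorem 3.1** (Exact closure). *Let $U$ be a mean domain, $K\subset U^m$ compact, and $f\in C(K)$. The following are equivalent.*

*(i) $f\in\mathcal H(K)$.*

*(ii) On every curved class, $f$ is a uniform limit of linear combinations of the functions $(\ell_a^2+sr^2)^{1/2}$, where $\sum_i a_i=0$ and $s\ge0$.*

*(iii) On every curved class $Y$, we have $\int f\,d\nu=0$ for each finite signed Borel measure $\nu$ on $Y$ that annihilates all functions $\varphi(\ell_a,r)$. Here $\varphi$ ranges over the continuous functions on $[0,\infty)^2$ that are positively homogeneous of degree one.*

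The proof, in Appendices B and C, studies the closed span $V$ of the fields $\operatorname{Log}_{x_1}F$. One further layer and the readout approximate $|v|$ for every $v\in V$. The curvature tensor makes $V$ a module over an algebra of matrix fields. For a symmetric element $T$ of this algebra, the Taylor coefficients of $t\mapsto|(I+tT)^{1/2}u|$ are nonzero multiples of $|u|\langle T\hat u,\hat u\rangle^k$, where $\hat u=u/|u|$. This supplies products without an activation function. We then show that, for almost every $u$, the numbers $\langle T\hat u,\hat u\rangle$ determine the curved shape.

**Theorem 3.2** (Universality classification). *Let $U$ be a mean domain.*

*(a) If $K\subset U^m$ is compact and $e(x)\le1$ for all $x\in K$, then $\mathcal H(K)=\mathcal I(K)$.*

*(b) The equality $\mathcal H(K)=\mathcal I(K)$ holds for all $m$ and all compact $K\subset U^m$ if and only if $U$ contains no flat totally geodesic surface. If $U$ contains one, then for some compact $K\subset U^3$ the length invariant*
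$$\big(\operatorname{dist}(x_1,x_2)^2+\operatorname{dist}(x_1,x_3)^2\big)^{1/2}$$
*does not belong to $\mathbb R+\mathcal H(K)$.*

**Interpretation.** The condition in (b) holds whenever the sectional curvature is nowhere zero. Its magnitude and sign do not matter. The threshold between one and two Euclidean dimensions comes from the readout. On a line, absolute values of linear forms span a dense set of even homogeneous functions. In a plane, their analogues all satisfy a wave equation in the Gram matrix of the inputs.

**Corollary 3.3** (Space forms). *Let $U$ be hyperbolic space or an open hemisphere, with $d\ge2$. Then $\mathcal H(K)=\mathcal I(K)$ for every compact $K\subset U^m$. If no tuple in $K$ lies on a single geodesic, then $\mathcal H(K)$ is the space of all continuous functions of the pairwise distances.*

**Corollary 3.4** (SPD matrices). *Let $U=\mathrm{SPD}(n)$ with the affine-invariant metric, where $n\ge2$, and let $m\ge3$. The tuples with full-dimensional hull contain an open dense set of full measure. If $K$ is a compact set of tuples with full-dimensional hull, then $\mathcal H(K)$ consists of all $f\in C(K)$ that take equal values on tuples related by an isometry of $U$.*

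The isometry group in Corollary 3.4 is larger than the group of congruences $X\mapsto AXA^{\top}$. For example, no ManifoldNet distinguishes $(X_i)$ from $(X_i^{-1})$. Theorem 3.2 and both corollaries are proved in Appendix D.

## 4 FROM ARBITRARY DEPTH TO BOUNDED DEPTH

### 4.1 Depth saturation

The proof of Theorem 3.1 uses networks of unbounded depth, because it builds parallel transport from many short steps. For analytic metrics this depth can be removed afterwards.

**Theorem 4.1** (Compression of the classifier). *Let $U$ be a mean domain of dimension $d$, and let $K\subset U^m$ be compact.*

*(a) If the metric is real-analytic, then $\mathcal H_{2d+1}(K)=\mathcal H(K)$.*

*(b) If $U$ is hyperbolic space or an open hemisphere, then $\mathcal H_2(K)=\mathcal H(K)=\mathcal I(K)$. The first layer needs only the channels $x_i\#_tx_j$.*

The bounds do not depend on the number of inputs, the target, or the accuracy. The proof, in Appendix E, shows that a space of fields has the same approximation power as $V$ once it has the same values on every *pair* of inputs. A pair of inputs is one configuration in $U\times U$, which explains the number $2d$. For (b), a generic version of this test reduces to recovering a triangle from one component of $t\mapsto\operatorname{Log}_{x_1}(x_i\#_tx_j)$.

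### 4.2 What the depth bound does not say

Theorem 4.1 concerns logits. It does not replace the manifold-valued output of a deep network by that of a shallow one, so it is consistent with the fusion obstruction of Anonymous (2026). The shallow network may be much wider than the original. We also do not prove that one layer fails on curved spaces. The readout contains a mean of its own, so this does not follow from non-fusibility.

## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Practical reading.** Under the hypotheses of Theorem 3.2(a), adding activations cannot enlarge the class of approximable length invariants. Activations may still improve efficiency or training. They can also help on inputs that lie in a flat surface, such as commuting covariance matrices.

**Limitations.** We give no approximation rates. Our construction places the last channels close together and compensates with large readout weights, so it may be poorly conditioned. We assume exact means in a mean domain, and we do not treat convolutional weight sharing. The depth bound requires analyticity, whereas Theorems 3.1 and 3.2 require only smoothness. The paper contains no experiments.

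**Conclusion.** On a mean domain, the limits of ManifoldNet are those imposed by similarity of hulls and by their Euclidean factors. Without flat totally geodesic surfaces, the network approximates every continuous length invariant. On hyperbolic space and open hemispheres it does so with two mean layers.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A CONVEX HULLS AND EUCLIDEAN COORDINATES

By Definition 2.1, $\operatorname{Log}_q$ is a diffeomorphism of $U$ onto a star-shaped open set. A finite set $Y\subset U^m$ can be viewed as one configuration of $m$ points in the product $U^Y$. This product is a mean domain on which networks act componentwise. We write $C(Y)$ for the hull there.

### A.1 The tangent space of a hull

**Lemma A.1** (Structure of a convex set). *Let $C$ be a nonempty convex subset of a mean domain, with closure $\bar C$. There is an embedded submanifold $S\supset\bar C$ such that the interior $N$ of $C$ in $S$ is convex, totally geodesic, and dense in $\bar C$. For $p\in\bar C$, the space $T_pC:=T_pS$ contains $\operatorname{Log}_p\bar C$ and is spanned by $\operatorname{Log}_pC$. These spaces are preserved by the curvature tensor $R$ and by $\tau_{p\to q}$ for $p,q\in\bar C$.*

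*Proof.* Let $\Sigma\subset C$ be an embedded submanifold of maximal dimension $k$. Fix $q\in\Sigma$ and $y\in C$. If $\operatorname{Log}_qy\notin T_q\Sigma$, the map $(z,t)\mapsto z\#_ty$ on $\Sigma\times[0,1]$ has rank $k+1$ at $(q,0)$. It then has that rank at $(q,t)$ for small $t>0$, contradicting maximality. Hence $\bar C$ lies in the closed connected $k$-dimensional submanifold
$$S=\{y\in U:\operatorname{Log}_qy\in T_q\Sigma\}.$$
Since $\Sigma$ is open in $S$, the set $N$ is nonempty.

For $y\in C$ and $0\le t<1$, the map $z\mapsto z\#_ty=\operatorname{Exp}_y((1-t)\operatorname{Log}_yz)$ is an open embedding of $U$. It sends $N$ into $C\subset S$, hence onto an open subset of $S$, hence into $N$. Thus $N$ is convex. Letting $t\to1$ shows that it is dense in $\bar C$.

The set $\bar C$ is convex by continuity, so $\operatorname{Log}_p\bar C\subset T_pS$. The $k$-dimensional submanifold $\operatorname{Log}_pN$ is therefore open in $T_pS$ and spans it. For $p\in N$, this also shows that geodesics tangent to $N$ initially remain in $N$. So $N$ is totally geodesic. The last assertion holds on $N$ and extends to $\bar C$ by continuity. □

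### A.2 Means and similarity

**Lemma A.2** (Means remain in the hull). *The mean $\mathcal B_w(y)$ is the unique minimizer of $\sum_iw_i\operatorname{dist}(\cdot,y_i)^2$ on every compact convex set containing the $y_i$. It is continuous in $(w,y)$. Every network satisfies $F(Y)\in\bar C(Y)$ for finite $Y$, and $c$-similarity is equivalent to (3).*

*Proof.* Let $z$ be a minimizer on such a set, and put $X=\sum_iw_i\operatorname{Log}_zy_i$. Differentiating toward $y_i$ gives $\langle X,\operatorname{Log}_zy_i\rangle\le0$. Summing with weights $w_i$ gives $X=0$, so $z=\mathcal B_w(y)$. Continuity follows from compactness and uniqueness in (2). Induction over the nodes gives $F(Y)\in\bar C(Y)$.

A similarity of closed hulls preserves minimizers, so it sends $F(x)$ to $F(x')$. This gives (3). Conversely, (3) makes $F(x)\mapsto F(x')$ a well-defined similarity $C(x)\to C(x')$, which extends to the closures. □

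### A.3 Parallel fields

**Lemma A.3** (Euclidean coordinates). *A parallel field $X$ on $N(x)$ extends continuously to $\bar C(x)$. There is a function $h$ on $\bar C(x)$ such that, for $y,z\in\bar C(x)$,*
$$\tau_{y\to z}X(y)=X(z),\qquad h(z)-h(y)=\langle X(y),\operatorname{Log}_yz\rangle.\tag{6}$$
*Every network satisfies $h(F(x))=\sum_i\omega_i^Fh(x_i)$.*

*Proof.* The convex manifold $N(x)$ is contractible, so $X=\operatorname{grad}h$ on it, and (6) holds there. Fix $q\in N(x)$. Extend $X$ by $X(y)=\tau_{q\to y}X(q)$ and $h$ by $h(y)=h(q)+\langle X(q),\operatorname{Log}_qy\rangle$. Then (6) extends by continuity. Pairing (2) with $X(z)$ gives $h(\mathcal B_w(y))=\sum_iw_ih(y_i)$, and induction finishes the proof. □

The components of $\pi_x$ are the functions $h$ for an orthonormal basis of parallel fields. By (6), $|\pi_x(z)-\pi_x(y)|\le\operatorname{dist}(y,z)$, so (4) is well defined.

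## B THE FIELDS GENERATED BY A NETWORK

All networks map $K$ into one compact convex set. Consequently, the Taylor remainders below are uniform on $K$. A global orthonormal frame on $U$ identifies tangent fields along a network with elements of $C(K,\mathbb R^d)$, which carries the supremum norm.

### B.1 Transport and curvature

For a binary network $P$, let $V_P$ be the closed linear span of the fields $\operatorname{Log}_PF$, with $F$ binary.

**Lemma B.1** (Closure properties). *Let $P,Q$ be binary networks.*

*(a) $\tau_{P\to Q}V_P=V_Q$.*

*(b) If $u,v,w\in V_P$, then $R(u,v)w\in V_P$.*

*(c) For finite $Y\subset K$, the restriction $V_P|_Y$ equals $T_{P(Y)}C(Y)$.*

*Proof.* (a) The field $s^{-1}\big(\operatorname{Log}_Q(P\#_sF)-\operatorname{Log}_QP\big)$ belongs to $V_Q$. As $s\downarrow0$, it converges to $(D\operatorname{Log}_Q)_P\operatorname{Log}_PF$. Hence $(D\operatorname{Log}_Q)_P$ maps $V_P$ into $V_Q$.

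The Jacobi equation gives $(D\operatorname{Log}_q)_p=\tau_{p\to q}+O(\operatorname{dist}(p,q)^2)$. Put $P_j=P\#_{j/n}Q$ and compose the $n$ maps $(D\operatorname{Log}_{P_{j+1}})_{P_j}$. The result maps $V_P$ into $V_Q$ and equals $\tau_{P\to Q}+O(1/n)$. Let $n\to\infty$, then exchange $P$ and $Q$.

(b) Take $u=\operatorname{Log}_PF$ and $v=\operatorname{Log}_PG$. By (a), transport around the triangle with vertices $P$, $P\#_sF$, $P\#_sG$ preserves $V_P$. This transport is $I\pm\frac12s^2R(u,v)+O(s^3)$, with the sign fixed by the orientation. Hence $R(u,v)w\in V_P$. Linearity and continuity give the general case.

(c) Apply Lemma A.1 in $U^Y$. □

From now on $P=x_1$ and $V=V_P$. Let $W_L\subset V$ be the linear span of the fields $\operatorname{Log}_{x_1}F$ with $F$ binary of depth at most $L$.

### B.2 The readout

**Lemma B.2** (Norms are approximable). *If $v_1,\dots,v_n\in W_L$ and $c_j\in\mathbb R$, then $\sum_jc_j|v_j|\in\mathcal H_{L+1}(K)$. Consequently, $\mathcal H(K)$ contains the closed span of $\{|v|:v\in V\}$.*

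*Proof.* Put $v_0=-\sum_{j\ge1}v_j$, and write $v_j=\sum_k\alpha_{jk}\operatorname{Log}_{x_1}F_k$ for $0\le j\le n$. The first $L$ layers compute $x_1$ and the $F_k$. Choose $M>\max|\alpha_{jk}|$. For small $s>0$, let $Z_j$ be the mean that gives weight $s(M+\alpha_{jk})$ to $F_k$ and the remaining weight to $x_1$.

As $s\downarrow0$, continuity gives $Z_j\to x_1$. Equation (2) then gives
$$s^{-1}\operatorname{Log}_{x_1}Z_j\to\bar v+v_j,\qquad \bar v=M\sum_k\operatorname{Log}_{x_1}F_k.$$
The mean $\bar Z$ of $Z_0,\dots,Z_n$ is within $O(s)$ of $x_1$, because it minimizes the sum of squared distances. For $y,z$ within $O(s)$ of $x_1$,
$$\tau_{y\to x_1}\operatorname{Log}_yz=\operatorname{Log}_{x_1}z-\operatorname{Log}_{x_1}y+O(s^2).\tag{7}$$
Since $\sum_{j=0}^nv_j=0$, equations (2) and (7) give $s^{-1}\operatorname{Log}_{x_1}\bar Z\to\bar v$. Therefore $s^{-1}\operatorname{dist}(\bar Z,Z_j)\to|v_j|$ uniformly. Use the readout weights $c_j/s$, with $c_0=0$. The last assertion follows because $\bigcup_LW_L$ is dense in $V$. □

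### B.3 The curvature algebra

For a binary network $Q$, put $\tau=\tau_{P\to Q}$ and define
$$R^Q(z,v)w=\tau^{-1}R(\tau z,\tau v)\tau w.$$
For $v,w\in V$, let $J^Q_{v,w}$ be the matrix field $z\mapsto R^Q(z,v)w$. The curvature symmetries give $(J^Q_{v,w})^\top=J^Q_{w,v}$.

Let $\mathcal A\subset C(K,\mathbb R^{d\times d})$ be the closed unital algebra generated by these fields. It is separable and closed under transposition. By Lemma B.1, $\mathcal AV\subset V$.

Write $E(x)=\{v(x):v\in V\}=T_{x_1}C(x)$. Let $E^0(x)\subset E(x)$ be the common kernel of the generators, and let $E^1(x)$ be its orthogonal complement in $E(x)$. Both subspaces are $\mathcal A$-invariant. Write $v=v^0+v^1$ for the pointwise decomposition. These components need not be continuous in $x$.

**Lemma B.3** (Flat and curved components).

*(a) $E^0(x)$ consists of the values at $x_1$ of the parallel fields in Lemma A.3. In particular, $|u^0|=\ell_a$ for $u=\sum_ia_i\operatorname{Log}_{x_1}x_i$ with $\sum_ia_i=0$.*

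*(b) There are $\Pi_k\in\mathcal A$ such that $\Pi_kv\to v^1$ pointwise for every $v\in V$. Hence $v^0$ and $v^1$ are Borel.*

*(c) Two inputs $x,x'\in K$ have the same curved shape with ratio $c$ if and only if $|v^1(x')|=c|v^1(x)|$ for all $v\in V$.*

*Proof.* (a) Every point of $C(x)$ has the form $Q(x)$. By Lemma A.1 and the curvature symmetries, a vector $\xi\in E(x)$ lies in $E^0(x)$ exactly when
$$R(\alpha,\beta)\tau_{x_1\to y}\xi=0\quad\text{for all }y\in C(x),\ \alpha,\beta\in T_yC(x).$$
A parallel field satisfies this on $N(x)$, and hence on $C(x)$ by continuity.

Conversely, suppose that $\xi$ satisfies it. Put $X(y)=\tau_{x_1\to y}\xi$. Given a curve $y(s)$ in $N(x)$, consider the map $\zeta(s,t)=x_1\#_ty(s)$, which takes values in $C(x)$. Along it $\nabla_tX=0$, so
$$\nabla_t\nabla_sX=R(\partial_t\zeta,\partial_s\zeta)X=0.$$
Since $\nabla_sX=0$ at $t=0$, it also vanishes at $t=1$. Thus $X$ is parallel on $N(x)$. The formula for $|u^0|$ follows from (6).

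(b) Choose a dense sequence $J_n$ among the generators of norm at most one, and put $D=\sum_n2^{-n}J_n^\top J_n$. The kernel of $D(x)$ in $E(x)$ is $E^0(x)$. Take $\Pi_k=kD(I+kD)^{-1}$, which is a uniform limit of polynomials in $D$.

(c) For any networks $F,G$, put $v_{F,G}=\tau_{F\to P}\operatorname{Log}_FG$. By (a) and (6), $\delta_{F,G}=|v_{F,G}^1|$. By Lemmas A.1, A.2 and B.1(c), the restriction of $v_{F,G}$ to $\{x,x'\}$ belongs to $V|_{\{x,x'\}}$. This proves one direction.

For the other, let $F,G$ be binary. Equation (7) gives
$$s^{-1}\delta_{P\#_sF,\,P\#_sG}\to|(\operatorname{Log}_PF-\operatorname{Log}_PG)^1|.$$
By polarization, including the case $G=P$, the inner products of the fields $(\operatorname{Log}_PF)^1$ at $x'$ are $c^2$ times those at $x$. The fields $\operatorname{Log}_PF$ span a dense subspace of $V$. □

### B.4 Cyclic fields

Call $u\in V$ *cyclic at $x$* if $E^1(x)\subset\{T(x)u(x):T\in\mathcal A\}$.

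We use the following observation twice. Let $Y\subset K$ be finite, and let $W,W'$ be orthogonal $\mathcal A$-invariant subspaces of $V|_Y$. Then
$$R^Q(w,w')z=0\qquad(w\in W,\ w'\in W',\ z\in V|_Y).\tag{8}$$
Indeed, this vector equals both $J^Q_{w',z}w\in W$ and $-J^Q_{w,z}w'\in W'$.

**Lemma B.4** (Generic fields are cyclic). *For each $x\in K$, there is a finite union of proper subspaces of $E(x)$ such that $u$ is cyclic at $x$ whenever $u(x)$ lies outside it.*

*Proof.* Decompose $E^1(x)$ into orthogonal irreducible $\mathcal A$-invariant subspaces $E_1,\dots,E_k$. Suppose that every component $u_j\in E_j$ of $u(x)$ is nonzero.

Fix $j$. Since $u_j\notin E^0(x)$, we have $R^Q(u_j,w)z\ne0$ for some $Q$ and some $w,z\in E(x)$. By (8) and the definition of $E^0(x)$, we may replace $w$ by its component in $E_j$. For the same reasons, $J^Q_{w,z}$ then kills $E^0(x)$ and every $E_l$ with $l\ne j$. So $J^Q_{w,z}u(x)$ is a nonzero element of $E_j$. Irreducibility gives $E_j\subset\mathcal Au(x)$. □

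**Lemma B.5** (One field detects the curved shape). *Suppose that $u$ is cyclic at $x$ and at $x'$. Suppose also that, for some $c>0$, we have $|Tu(x')|=c|Tu(x)|$ for all $T\in\mathcal A$. Then $x,x'$ have the same curved shape with ratio $c$, and $|u^0(x')|=c|u^0(x)|$.*

*Proof.* Let $Y=\{x,x'\}$ and $W=(\mathcal Au)|_Y$. Let $W'$ be the orthogonal complement of $W$ in $V|_Y$. It is invariant because $\mathcal A$ is closed under transposition.

Take $w'\in W'$. By (8) and cyclicity, $R^Q(w'(x),\xi)z=0$ for all $\xi\in E^1(x)$ and $z\in E(x)$. The same holds for $\xi\in E^0(x)$ by definition. Hence $w'(x)\in E^0(x)$, and likewise $w'(x')\in E^0(x')$.

It follows that, for each $v\in V$, some $T\in\mathcal A$ satisfies $v^1=(Tu)^1$ at both points. Apply the hypothesis to $\Pi_kT$ and let $k\to\infty$. This gives $|v^1(x')|=c|v^1(x)|$, so Lemma B.3(c) applies. Finally, use $|u^0|^2=|u|^2-|u^1|^2$. □

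## C PROOF OF THE CLOSURE THEOREM

We use two standard facts about a Borel map $\sigma$ between standard Borel spaces (Kechris, 1995, Sections 14 and 17).

**Factorization.** A real Borel function that is constant on the fibers of $\sigma$ is a Borel function of $\sigma$. This follows from Lusin's separation theorem. Consequently, if a finite signed measure $\nu$ satisfies $\sigma_*\nu=0$, then $\int g\,d\nu=0$ for every $|\nu|$-integrable Borel function $g$ that is constant on fibers. The unbounded case follows by truncation.

**Disintegration.** A finite positive measure $\nu$ can be written as $\int\nu_y\,d(\sigma_*\nu)(y)$, where almost every $\nu_y$ is a probability measure concentrated on $\sigma^{-1}(y)$.

*Proof of Theorem 3.1.* Equation (5) gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii). Let $\mu$ be a finite signed measure on $K$ with
$$\int|v|\,d\mu=0\qquad\text{for all }v\in V.$$
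By the Hahn–Banach theorem and Lemma B.2, it suffices to prove $\int f\,d\mu=0$.

Choose a dense sequence $v_n$ in the unit ball of $V$. Define
$$\rho=\Big(\sum_n2^{-n}|v_n^1|^2\Big)^{1/2},\qquad \chi=\big(|v_n^1|/\rho\big)_{n\ge1},$$
with $\chi=0$ where $\rho=0$. By Lemma B.3, these maps are Borel and the fibers of $\chi$ are the curved classes. On each class, $\rho$ is a positive constant multiple of $r$. We may therefore take $r=\rho$.

**Step 1: moments of one field.** Fix $u\in V$, and put $\hat u=u/|u|$ on $\{u\ne0\}$. Let $T\in\mathcal A$ be symmetric. For small real $t$, the binomial series shows that $(I+tT)^{1/2}\in\mathcal A$. Hence
$$0=\int\big|(I+tT)^{1/2}u\big|\,d\mu=\int_{\{u\ne0\}}|u|\big(1+t\langle T\hat u,\hat u\rangle\big)^{1/2}d\mu.$$
No coefficient of the series for $(1+t)^{1/2}$ vanishes. Therefore
$$\int_{\{u\ne0\}}|u|\,\langle T\hat u,\hat u\rangle^k\,d\mu=0\qquad(k\ge0).\tag{9}$$

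Let $T_n$ be dense among the symmetric elements of $\mathcal A$ of norm at most one. Define
$$\sigma_u=(\langle T_n\hat u,\hat u\rangle)_n:\{u\ne0\}\to[-1,1]^{\mathbb N}.$$
Polarizing (9) in $T$ shows that $(\sigma_u)_*(|u|\mu)$ annihilates all polynomials. By the Stone–Weierstrass theorem, this measure is zero.

**Step 2: almost everywhere cyclic fields are dense.** Given $u\in V$ and $\varepsilon>0$, put $u_s=u+\sum_ns_nv_n$. Here the $s_n$ are independent and uniform on $[-\varepsilon2^{-n},\varepsilon2^{-n}]$.

For fixed $x$, the vectors $v_n(x)$ span $E(x)$. Thus $u_s(x)$ lies in any given proper subspace with probability zero. By Lemma B.4, $u_s$ is almost surely cyclic at $x$.

Cyclicity is a Borel condition on $(s,x)$. It says that $\inf_T|v_n^1(x)-T(x)u_s(x)|=0$ for every $n$, with $T$ ranging over a countable dense subset of $\mathcal A$. By Fubini's theorem, almost every $u_s$ is cyclic at $|\mu|$-almost every $x$. Also $\|u_s-u\|\le\varepsilon$.

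**Step 3: localization to curved shapes.** Let $u$ be cyclic on a Borel set $K_u$ of full $|\mu|$-measure. Suppose that $x,x'\in K_u\cap\{u\ne0\}$ satisfy $\sigma_u(x)=\sigma_u(x')$. Testing with $T^\top T$ gives the hypothesis of Lemma B.5, with $c=|u(x')|/|u(x)|$. Therefore
$$\chi(x')=\chi(x),\qquad r(x')=c\,r(x),\qquad |u^0(x')|=c|u^0(x)|.$$

Let $h$ be a bounded Borel function, and let $\varphi$ be as in (iii). On $K_u\cap\{u\ne0\}$, the function $h(\chi)\varphi(|u^0|,r)/|u|$ is constant on the fibers of $\sigma_u$. It is integrable against $|u|\,|\mu|$. At points of $K_u$ where $u=0$, cyclicity forces $r=0$, so $\varphi(|u^0|,r)=0$ there. Step 1 and factorization now give
$$\int_Kh(\chi)\,\varphi(|u^0|,r)\,d\mu=0.\tag{10}$$
By Step 2 and dominated convergence, (10) holds for every $u\in V$. By Lemma B.3(a), it holds with $\ell_a$ in place of $|u^0|$.

**Step 4: disintegration.** Disintegrate $|\mu|$ over $\chi$ and multiply by the density $d\mu/d|\mu|$. This writes $\mu$ as an integral of finite signed measures $\mu_y$ concentrated on curved classes.

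Since $h$ is arbitrary in (10), for each pair $(a,\varphi)$ almost every $\mu_y$ annihilates $\varphi(\ell_a,r)$. Take a countable dense set of pairs, measuring $\varphi$ by its supremum norm on the unit quarter circle. By continuity, almost every $\mu_y$ annihilates all these functions at once. Condition (iii) gives $\int f\,d\mu_y=0$ for almost every $y$. Hence $\int f\,d\mu=0$. □

The proof also shows that
$$\mathcal H(K)=\overline{\operatorname{span}}\{|v|:v\in V\}.\tag{11}$$

## D UNIVERSALITY AND MODEL GEOMETRIES

### D.1 Absolute values of linear forms

We use Aleksandrov's theorem on the cosine transform (Schneider, 2014, Section 3.5). It states that the functions $z\mapsto|\langle b,z\rangle|$ span a dense subspace of the even continuous functions on $\mathbb S^{k-1}$.

**Lemma D.1** (Homogeneous functions). *Let $\nu$ be a finite signed measure on a standard Borel space. Let $z$ be a Borel map into the Hilbert space $l^2$, with $|z|$ integrable and $\int|\langle b,z\rangle|\,d\nu=0$ for all $b\in l^2$. Suppose that $g$ is an integrable Borel function and that $g(p')=|c|g(p)$ whenever $z(p')=cz(p)$ with $c\in\mathbb R$. Then $\int g\,d\nu=0$.*

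*Proof.* Let $\psi$ be a bounded even continuous function on the unit sphere of $l^2$. Put $\Phi(z)=|z|\psi(z/|z|)$, with $\Phi(0)=0$. Aleksandrov's theorem gives $\int\Phi(z_1,\dots,z_k,0,\dots)\,d\nu=0$ for every $k$. Dominated convergence gives $\int\Phi(z)\,d\nu=0$.

Thus the image of $|z|\nu$ in the projective space of $l^2$ is zero. The function $g$ vanishes where $z=0$. Elsewhere, $g/|z|$ is constant on the fibers of the map to projective space. Apply factorization. □

### D.2 The classification

*Proof of Theorem 3.2.* (a) Let $f\in\mathcal I(K)$. We check condition (iii) of Theorem 3.1. Let $\nu$ be a measure on a class $Y$ as in that condition.

Since $e\le1$, we can write $\ell_a(x)=|\sum_{i\ge2}a_it_i(x)|$ with $t(x)\in\mathbb R^{m-1}$. The products $t_it_j$ are Borel, by polarization of $\ell_a^2$. Choosing the first nonzero entry of $t$ to be positive therefore makes $t$ Borel.

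Give $Y\times\{-1,1\}$ the product of $\nu$ with counting measure, and put $z(x,\eta)=(t(x),\eta r(x))$. For real $b$,
$$\sum_{\eta=\pm1}\Big|\sum_{i\ge2}a_it_i+b\eta r\Big|=2\max(\ell_a,|b|r),$$
and $\nu$ annihilates the right-hand side.

Suppose that $z(x',\eta')=cz(x,\eta)$. If $c\ne0$, then (3) and (5) show that $x'$ is $|c|$-similar to $x$. If $c=0$, all entries of $x'$ coincide. Then $x'$ is $2$-similar to itself, so $f(x')=0$. In both cases $f(x')=|c|f(x)$. Lemma D.1 gives $\int f\,d\nu=0$.

(b) If $e(x)\ge2$, two orthonormal parallel fields on $N(x)$ commute and integrate to a flat totally geodesic surface. So if $U$ contains no such surface, (a) applies to every $K$.

Conversely, such a surface contains a small closed Euclidean disc that is convex in $U$. Let $K$ be the set of triples in this disc. Euclidean means in the disc solve (2), so every network is affine there. Let $\Gamma$ be the Gram matrix of $x_2-x_1$ and $x_3-x_1$. Every logit is a constant plus a linear combination of functions
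$$(a_1^2\Gamma_{11}+2a_1a_2\Gamma_{12}+a_2^2\Gamma_{22})^{1/2}.$$
On positive definite $\Gamma$, all these functions are killed by
$$\Box=4\,\partial_{\Gamma_{11}}\partial_{\Gamma_{22}}-\partial_{\Gamma_{12}}^2.$$
The set $K$ realizes a nonempty open set of such matrices. On that set, every uniform limit of logits solves $\Box f=0$ in the sense of distributions. However,
$$\Box(\Gamma_{11}+\Gamma_{22})^{1/2}=-(\Gamma_{11}+\Gamma_{22})^{-3/2}\ne0.\qquad\square$$

### D.3 Space forms and SPD matrices

By invariance of domain, a $c$-similarity $\phi:\bar C(x)\to\bar C(x')$ maps some small ball in $N(x)$ onto an open subset of $N(x')$. By the Myers–Steenrod theorem, it is a smooth homothety there. It therefore divides sectional curvatures by $c^2$.

*Proof of Corollary 3.3.* The curvature is a nonzero constant, so Theorem 3.2(b) applies. A non-collinear tuple has a hull of dimension at least two, which forces $c=1$. Two tuples are $1$-similar exactly when their pairwise distances agree, because equal distances make them congruent in a space form. □

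*Proof of Corollary 3.4.* At the identity, $R(X,Y)Z=-\frac14[[X,Y],Z]$ on symmetric matrices. Only multiples of $I$ are killed by all curvature operators, so $e(x)\le1$ whenever the hull is full-dimensional. Hence Theorem 3.2(a) applies.

The scalar curvature is a nonzero constant, so a similarity $\phi$ between two such hulls has $c=1$. A local isometry of a complete, simply connected analytic manifold extends to a global isometry (Kobayashi & Nomizu, 1963, Chapter VI, Section 6). This extension agrees with $\phi$ on the whole hull, since both maps preserve parametrized geodesics. Thus similarity on $K$ means equivalence under an isometry.

For genericity, normalize $x_1=I$ and diagonalize $X=\log x_2$, with eigenvalues $\lambda_i$. Put $Y=\log x_3$. The following conditions hold on an open dense set of full measure:

- the numbers $(\lambda_i-\lambda_j)^2$, for $i<j$, are distinct and nonzero;
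- all off-diagonal entries of $Y$ are nonzero;
- $\operatorname{tr}X\ne0$.

The space $T_IC(x)$ contains $X$ and $Y$ and is closed under $R$. The operator $Z\mapsto[[Z,X],X]$ multiplies entry $(i,j)$ by $(\lambda_i-\lambda_j)^2$. Applying polynomials in this operator to $Y$ shows that $T_IC(x)$ contains each $S_{ij}=E_{ij}+E_{ji}$, where the $E_{ij}$ are matrix units and $i\ne j$. It then contains
$$[[X,S_{ij}],S_{ij}]=2(\lambda_i-\lambda_j)(E_{ii}-E_{jj}).$$
Together with $X$, these span all symmetric matrices. □

## E DEPTH REDUCTION

### E.1 A test on pairs of inputs

**Lemma E.1** (Pair test). *Let $\Omega\subset K\times\mathbb R^d$ be a Borel set whose section over each $x$ has full Lebesgue measure. Suppose that for $(x,\xi),(x',\xi')\in\Omega$ and $c\in\mathbb R$, the identity*
$$\langle\xi,v(x)\rangle=c\langle\xi',v(x')\rangle\tag{12}$$
*holds for all $v\in V$ whenever it holds for all $v\in W_L$. Then $\mathcal H_{L+1}(K)=\mathcal H(K)$.*

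*Proof.* Let $\mu$ annihilate $|w|$ for all $w\in W_L$, and hence for all $w$ in the closure of $W_L$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and put $\nu=\mu\otimes\gamma$ on $\Omega$. For every field $v$,
$$\int|\langle\xi,v(x)\rangle|\,d\nu=\sqrt{2/\pi}\int|v|\,d\mu.$$
Choose $w_n$ dense in the unit ball of $W_L$, and put $z(x,\xi)=(2^{-n}\langle\xi,w_n(x)\rangle)_n\in l^2$. Then $\int|\langle b,z\rangle|\,d\nu=0$ for all $b\in l^2$.

For $v\in V$, the hypothesis allows us to apply Lemma D.1 to $g=|\langle\xi,v(x)\rangle|$. Hence $\int|v|\,d\mu=0$. By the Hahn–Banach theorem, $|v|$ lies in the closed span of $\{|w|:w\in W_L\}$. Lemma B.2 and (11) finish the proof. □

### E.2 Analytic metrics

*Proof of Theorem 4.1(a).* By Lemma E.1 with $\Omega=K\times\mathbb R^d$, it suffices to show $W_{2d}|_Y=V|_Y$ whenever $|Y|\le2$.

Work in $U^Y$, and let $k_*\le2d$ be the dimension of $C(Y)$. Let $C_k$ be the set of values on $Y$ of binary networks of depth at most $k$. We claim that $C_k$ contains a $k$-dimensional submanifold for each $k\le k_*$. This is clear for $k=0$.

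Suppose that $\Sigma\subset C_k$ has dimension $k<k_*$. If $\operatorname{Log}_qy\notin T_q\Sigma$ for some $q\in\Sigma$ and $y\in C_k$, the rank argument in Lemma A.1 gives a $(k+1)$-dimensional submanifold of $C_{k+1}$.

Otherwise, for every $q\in\Sigma$ we have
$$C_k\subset S_q:=\{y\in U^Y:\operatorname{Log}_qy\in T_q\Sigma\}.$$
Then $\Sigma$ is open in each $S_q$, so its second fundamental form vanishes at each $q\in\Sigma$. Fix one such $q$. The submanifold $S_q$ is connected and analytic, and its second fundamental form vanishes on the open subset $\Sigma$. So $S_q$ is totally geodesic.

For $p\in S_q$, put $S'=\{y\in U^Y:\operatorname{Log}_py\in T_pS_q\}$. Since $S_q$ is closed and totally geodesic, $S'\subset S_q$. The submanifold $S'$ is closed and has the same dimension as $S_q$, so $S'=S_q$ by connectedness. Hence $S_q$ is convex. It contains the inputs and therefore contains $C(Y)$, contradicting $k<k_*$. This proves the claim.

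It follows that $\operatorname{Log}_{P(Y)}C_{k_*}$ contains an open subset of $T_{P(Y)}C(Y)$. Lemma B.1(c) gives $W_{2d}|_Y=V|_Y$. □

### E.3 Two layers on space forms

Rescale the metric so that the curvature is $\pm1$.

**Lemma E.2** (One component determines a triangle). *Let $p,a,b$ be non-collinear points of hyperbolic space or of an open hemisphere. Let $\xi$ be a tangent vector at $p$ with $\langle\xi,\operatorname{Log}_pa\rangle\ne0$. Then*
$$\psi(t)=\langle\xi,\operatorname{Log}_p(a\#_tb)\rangle,\qquad t\in[0,1],$$
*is not affine. Within either geometry, $\psi$ determines the three distances between $p$, $a$, and $b$.*

*Proof.* Extend $a\#_tb$ to a geodesic $\beta(t)$, $t\in\mathbb R$, of the full sphere or hyperboloid. Put $D=\operatorname{dist}(a,b)$ and $\theta(t)=\operatorname{dist}(p,\beta(t))$. Let $\lambda(t)=\langle\xi,\beta(t)\rangle$ in the ambient bilinear form. It suffices to recover $D$ and $\theta$.

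*Sphere.* Here $0<\theta<\pi$, and $\psi=\lambda\theta/\sin\theta$ is analytic on $\mathbb R$. This extension is determined by the values on $[0,1]$. The function $\lambda$ is a nonzero sinusoid of frequency $D$. The zeros of $\psi$ are therefore spaced exactly $\pi/D$ apart. So $\psi$ is not affine, and it determines $D$. Since $\beta(t+\pi/D)=-\beta(t)$,
$$-\frac{\psi(t+\pi/D)}{\psi(t)}=\frac{\pi-\theta(t)}{\theta(t)}\qquad\text{where }\psi(t)\ne0.$$
This determines $\theta$.

*Hyperbolic space.* Here $\psi=\lambda\theta/\sinh\theta$ is again analytic on $\mathbb R$. The function $\lambda$ is a nonzero combination of $e^{\pm Dt}$, and
$$\cosh\theta(t)=\cosh h\,\cosh\big(D(t-t_0)\big)$$
for some $h>0$ and $t_0\in\mathbb R$. For large $t$, both $\theta-Dt$ and $\lambda/\sinh\theta$ are convergent power series in $e^{-2Dt}$. Thus $\psi=tA+B$ with such series $A$ and $B$, where $A=D\lambda/\sinh\theta\not\equiv0$.

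This representation is unique, even if $D$ is allowed to vary. Indeed, in the difference of two distinct representations, the terms with the slowest exponential decay would dominate and could not cancel. So $\psi$ determines $\theta/D=\psi/A$ for large $t$, and then for all $t$ by analyticity. If $\psi$ were affine, $A$ would be constant and $\theta$ would be affine, which it is not.

The function $\theta/D$ has its minimum $h/D$ at $t_0$, and
$$\theta(t)/D-(t-t_0)\to(\log\cosh h)/D\qquad(t\to\infty).$$
The ratio $(\log\cosh h)/h$ is strictly increasing in $h>0$. It therefore determines $h$, and then $D$ and $\theta$. □

*Proof of Theorem 4.1(b).* Put $u_i=\operatorname{Log}_{x_1}x_i$. Let $\Omega$ consist of the pairs $(x,\xi)$ such that $\langle\xi,u_i(x)\rangle\ne0$ whenever $u_i(x)\ne0$. We verify the hypothesis of Lemma E.1 with $L=1$.

Suppose that (12) holds on $W_1$. If $c=0$, then every $u_i(x)$ vanishes, so $v(x)=0$ for all $v\in V$ and there is nothing to prove. Otherwise, rescale $\xi'$ so that $c=1$. The same fields $u_i$ then vanish at $x$ and at $x'$.

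For each pair $i,j$, the function $t\mapsto\langle\xi,\operatorname{Log}_{x_1}(x_i\#_tx_j)\rangle$ equals its counterpart for $(x',\xi')$. If $u_i,u_j$ are linearly dependent, this function is affine. Lemma E.2 therefore shows that the same pairs are independent at $x$ and at $x'$. It also shows that the triangles of the independent pairs are congruent. For a dependent pair with $u_i\ne0$,
$$u_j=\frac{\langle\xi,u_j\rangle}{\langle\xi,u_i\rangle}\,u_i,$$
and the coefficient is the same at $x$ and at $x'$. There are two cases.

*Some pair is independent.* Then every nonzero $u_i$ belongs to an independent pair. Hence the Gram matrices of $(u_i(x))$ and $(u_i(x'))$ agree. An isometry of the space form takes $x$ to $x'$ and commutes with binary networks.

*No pair is independent.* Then both tuples are collinear with proportional coordinates, and networks are affine on their geodesics.

In either case, there is a linear map $\Lambda$ with $v(x')=\Lambda v(x)$ for all $v\in V$. In a space form, $E(x)$ is spanned by the $u_i(x)$. Write $v(x)=\sum_i\alpha_iu_i(x)$. Then $v(x')=\sum_i\alpha_iu_i(x')$, so (12) for the $u_i$ implies (12) for $v$.

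Lemma E.1 gives $\mathcal H_2(K)=\mathcal H(K)$, and Theorem 3.2(b) identifies this space with $\mathcal I(K)$. The construction in Lemma B.2 uses only the first-layer channels $x_i\#_tx_j$. □
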